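# Convex Polynomial Regularizers Trade Degree for Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to make $\ell_1$ minimization accessible to algebraic algorithms is to replace the $\ell_1$ norm by a polynomial. We ask what this costs in measurements. The task is to recover $s$-sparse vectors in $\mathbb R^N$ or $\mathbb C^N$ with entries bounded by one, up to a Euclidean error $\delta\sqrt s$, from Gaussian measurements. The objective is a convex polynomial of degree at most $d$, chosen independently of the measurement matrix. For fixed $\delta\le 1/20$, we show that the best such polynomial needs on the order of $s\log(eN/s)+N/d^2$ measurements. The lower bound persists with any number of unconstrained auxiliary variables. If the polynomial has no auxiliary variables and is invariant under permutations, sign changes and complex conjugation, and if $s\ge\log d$, the order becomes $s\log(eN/s)+N/d$. Thus, imposing these symmetries can square the required degree. The main tool is a dimension-free strengthening of Jensen's inequality for convex polynomials.

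## 1 Introduction

We consider the reconstruction of a sparse vector $x$ from underdetermined linear measurements $y=Ax$. Basis pursuit selects a vector of minimal $\ell_1$ norm among those consistent with the data. For Gaussian $A$, it recovers $s$-sparse vectors of length $N$ from about $s\log(eN/s)$ measurements [8, 12]. Minimizing the squared $\ell_2$ norm instead requires a number of measurements proportional to $N$. This paper describes the transition between these two regimes as the degree of a convex polynomial objective grows.

### 1.1 Polynomial Objectives

The question arises from the work of Boche, Fono and Kutyniok [5] on inverse problems in the Blum–Shub–Smale model. The complex $\ell_1$ norm involves square roots, which that model does not provide. They therefore substitute a polynomial that approximates the norm on a ball, and they use the same polynomial for every sampling operator. They give no bound on the resulting displacement of the minimizers.

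Yet a regularizer does not have to approximate the $\ell_1$ norm in order to be useful. It only has to produce good reconstructions. We therefore drop the approximation requirement, retain convexity, and ask:

*How many measurements does the best convex polynomial of degree $d$ need?*

### 1.2 Related Work

Polynomial approximation of norms was studied by Barvinok [4] and by Ahmadi, de Klerk and Hall [2], and recently for the cross-polytope by Li [13]. These works measure the distortion of a norm or of its unit ball. Such bounds do not settle our question, since our polynomials need not be homogeneous or close to any norm.

For a given convex regularizer, the threshold for exact recovery is governed by its descent cones [3, 11]. This gives no information on the role of the degree, because a smooth function with non-zero gradient has a half-space as its descent cone. Traonmilin, Gribonval and Vaiter [15] optimize over convex regularizers and prove that the $\ell_1$ norm is optimal for criteria based on restricted isometries. Our use of one sublevel set that nearly contains all signals is related to their reduction to atomic norms. Barriers for convex penalties in noisy regression appear in [9], and trade-offs between computation and sample size for particular families of relaxations in [7, 10]. We are not aware of an earlier lower bound on the number of measurements in terms of the degree.

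Two ingredients of our Jensen inequality are known. One is a quadratic lower bound for convex polynomials, found in Ahmadi, Chaudhry and Zhang [1, Lemma 4 and proof of Lemma 5]. The other is Stein's integration by parts [14]. Our upper bounds use kernels of Fejér–Jackson type and the block decomposition of [8].

### 1.3 Results and Impact

Let $d\ge2$ and $0<\delta\le1/20$. Each $s$-sparse signal with entries bounded by one is to be recovered up to an error $\delta\sqrt s$, with probability at least $1/2$ over a Gaussian matrix. The regularizer may depend on all parameters, but not on the matrix. The optimal number of measurements has the following order.

| Convex polynomials of degree at most $d$ | Measurements | Constants |
|---|---|---|
| with unconstrained auxiliary variables | $\min\{N,\ s\log(eN/s)+N/(\delta d^2)\}$ | absolute |
| symmetric, no auxiliary variables, $s\ge\log d$ | $\min\{N,\ s\log(eN/s)+N/(\delta d)\}$ | absolute |
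| arbitrary, no auxiliary variables | $s\log(eN/s)+N/d^2$ | depend on $\delta$ |

In particular, a convex polynomial of bounded degree needs a number of measurements proportional to $N$, even for $s=1$. At fixed accuracy, the degree required to match basis pursuit up to a constant factor is of order $\sqrt{N/(s\log(eN/s))}$. For symmetric polynomials and $s\ge\log N$, it is the square of this quantity.

We also analyze the particular Bernstein polynomial of [5], without assuming that it is convex. For bounded sparse signals and under a restricted isometry condition, we bound the distance between its minimizers and those of basis pursuit.

### 1.4 Outline

Section 2 collects facts about Gaussian matrices. Section 3 formalizes the problem and proves the Jensen inequality. The main results follow in Section 4 and are discussed in Section 5. Two proofs are deferred to the appendices.

## 2 Gaussian Measurements

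Throughout, $\mathbb K\in\{\mathbb R,\mathbb C\}$. We view $\mathbb K^N$ as a real Euclidean space with $\langle x,y\rangle=\Re(x^*y)$, norm $\|\cdot\|$ and closed balls $B(x,\rho)$. Polynomials on $\mathbb C^N$ are real polynomials in the real and imaginary parts. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

A *Gaussian matrix* $A\in\mathbb K^{m\times N}$ has independent centered normal entries of variance $1/m$, circularly symmetric if $\mathbb K=\mathbb C$. Its operator norm is written $\|A\|$.

### 2.1 Kernels and Convex Sets

For a compact set $T$, put
$$w(T)=\mathbb E\max_{h\in T\cup\{0\}}\langle g,h\rangle ,$$
where $g$ is a standard Gaussian vector of the real Euclidean space. The following is a form of the Dvoretzky–Milman theorem, see [16, Chapter 11].

**Lemma 2.1.** *Let $\rho>0$ and let $T\subset B(0,\rho)$ be compact and convex with $w(T)\ge16\rho\sqrt m$. Then the kernel of a Gaussian matrix meets $T$ with probability at least $1-e^{-m}$.*

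*Proof.* Rescale $A$ so that $A^*v$ is standard Gaussian for unit vectors $v\in\mathbb K^m$. The function $\varphi(v)=\max_{h\in T\cup\{0\}}\langle A^*v,h\rangle$ is sublinear. For each unit vector its mean is $M=w(T)$, and Gaussian concentration gives
$$\mathbb P(|\varphi(v)-M|>M/4)\le2e^{-8m}.$$
The unit sphere has a $1/4$-net with at most $81^m$ points. Hence, with probability at least $1-e^{-m}$, we have $|\varphi-M|\le M/4$ on the net. Sublinearity then yields $\varphi\le5M/3$ on the sphere, and consequently $\varphi\ge3M/4-5M/12>0$ there. If $0\notin AT$, separation would produce a unit vector with $\varphi(v)=0$. ∎

### 2.2 Restricted Isometries

We call $A$ a *restricted isometry of order $k$* if $\frac12\|z\|\le\|Az\|\le\frac32\|z\|$ for all $z$ with at most $k$ non-zero entries. We use the following standard fact, see [12, Chapter 9].

**(G)** If $K\ge1$ and $CKs\log(eN/s)\le m\le N$, then with probability at least $3/4$ a Gaussian matrix is a restricted isometry of order $Ks$ and satisfies $\|A\|^2\le CN/m$.

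For $\mu>0$, define the Huber-type function
$$H_\mu(h)=\sum_j\min\{|h_j|^2/\mu,\ |h_j|\}.$$

**Lemma 2.2.** *Let $k\in\mathbb N$ and let $A$ be a restricted isometry of order $64k$. If $H_\mu(h)\le\sqrt k\,\|h\|$, then*
$$\|h\|\le8\|Ah\|+64\mu\sqrt k\,\|A\|^2 .$$

*Proof.* Write $h=h'+h''$, where $h'$ contains the entries of modulus greater than $\mu$. Then $\|h'\|_1\le\sqrt k\|h\|$ and $\|h''\|^2\le\mu\sqrt k\|h\|$.

Split $h'$ into pieces $h'_0,h'_1,\dots$ of $64k$ entries each, in order of decreasing modulus. Then $\sum_{i\ge1}\|h_i'\|\le\|h'\|_1/(8\sqrt k)\le\|h\|/8$, so that
$$\|Ah'\|\ge\tfrac12\|h'\|-2\sum_{i\ge1}\|h'_i\|\ge\tfrac14\|h\|-\tfrac12\|h''\|.$$
Since $\|A\|\ge1/2$, we obtain
$$\tfrac14\|h\|\le\|Ah\|+2\|A\|\|h''\|\le\|Ah\|+\tfrac18\|h\|+8\mu\sqrt k\|A\|^2 ,$$
which is the claim. ∎

## 3 Polynomial Regularizers for Inverse Problems

### 3.1 Problem Setting

Fix $1\le s\le N$, $d\ge2$ and $0<\delta\le1/20$. The signals form the set
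$$\Sigma_s=\{x\in\mathbb K^N:\ x\text{ has at most }s\text{ non-zero entries},\ \|x\|_\infty\le1\}.$$
We also fix an open convex search domain $\Omega\supset B(0,3\sqrt s)$. Examples are $\mathbb K^N$ and the ball $I_\beta=\{\|x\|<\sqrt N\beta\}$ of [5] with $\beta\ge4$. No constant below depends on $\Omega$.

A regularizer $R:\Omega\to\mathbb R$ and a tolerance $\varepsilon\ge0$ define the reconstruction map
$$\Xi_R(A,y,\varepsilon)=\operatorname*{arg\,min}_{z\in\Omega}R(z)\quad\text{subject to}\quad\|Az-y\|\le\varepsilon .$$

**Definition 3.1.** We consider three classes $\mathcal S_d\subset\mathcal P_d\subset\mathcal L_d$ of regularizers.

- $\mathcal P_d$ consists of the polynomials of degree at most $d$ that are convex on $\Omega$.
- $\mathcal S_d$ consists of its *symmetric* members. These are invariant under permutations and sign changes of the coordinates and, if $\mathbb K=\mathbb C$, under $x\mapsto\bar x$.
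- $\mathcal L_d$ consists of the *lifted* regularizers. These are the finite-valued functions $R(x)=\inf_{u\in\mathbb R^k}P(x,u)$, where $k\ge0$ is arbitrary and $P$ is a polynomial of degree at most $d$ that is convex on $\Omega\times\mathbb R^k$.

Every $R\in\mathcal L_d$ is convex, and therefore continuous on $\Omega$.

**Definition 3.2.** A signal $x$ is *recovered* if $\emptyset\ne\Xi_R(A,Ax,\varepsilon)\subset B(x,\delta\sqrt s)$. For a class $\mathcal C$, let $m_\delta(\mathcal C)$ be the least $m\ge1$ for which some $R\in\mathcal C$ and $\varepsilon\ge0$ recover each $x\in\Sigma_s$ with probability at least $1/2$ over a Gaussian matrix. We say that $R$ *fails at $x$* if, with probability at least $1-e^{-m}$, the signal $x$ is recovered for no $\varepsilon\ge0$.

A square Gaussian matrix is almost surely invertible, so $m_\delta(\mathcal C)\le N$. All our lower bounds rest on the following criterion.

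**Lemma 3.3.** *Let $R:\Omega\to\mathbb R$ and $x\in\Sigma_s$. Let $T$ be non-empty, compact and convex with $x+T\subset\Omega$. Suppose that*
$$\delta\sqrt s<\|h\|\le\rho\quad\text{and}\quad R(x+h)\le R(z)\qquad\text{for all }h\in T,\ z\in B(x,\delta\sqrt s).$$
*If $w(T)\ge16\rho\sqrt m$, then $R$ fails at $x$.*

*Proof.* By Lemma 2.1, there is $h\in T\cap\ker A$ with the required probability. The point $x+h$ is feasible for every $\varepsilon$ and lies outside $B(x,\delta\sqrt s)$. If this ball contains a minimizer, then $x+h$ is a minimizer as well. ∎

### 3.2 A Jensen Inequality for Convex Polynomials

Jensen's inequality replaces a random vector by its mean. For convex polynomials of degree $d$, one may add independent fluctuations along all principal axes at once, each of about $1/d$ times the original size.

**Lemma 3.4.** *Let $R\in\mathcal L_d$, and let $V$ be a finitely supported random vector in $\Omega$ with mean $\bar v$. Let $\lambda_i$ be the positive eigenvalues of its covariance, with orthonormal eigenvectors $b_i$. Let $U_i$ be independent and uniform on $[-1,1]$, and set*
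$$X=\bar v+\gamma\sum_i\sqrt{\lambda_i}\,U_ib_i,\qquad0\le\gamma\le\frac1{2d}.$$
*If $X$ takes its values in $\Omega$, then $\mathbb ER(X)\le\mathbb ER(V)$.*

*Proof.* Let $P$ represent $R$. We first recall that, for $z,v\in\Omega\times\mathbb R^k$,
$$\frac1{4d^2}\langle v-z,\nabla^2P(z)(v-z)\rangle\le P(v)-P(z)-\langle\nabla P(z),v-z\rangle, \tag{3.1}$$
compare [1]. To see this, let $f(t)=P(z+t(v-z))$ and $q(t)=(1-t)f''(t)$. The polynomial $q$ is non-negative on $[0,1]$, and its integral over this interval is the right-hand side of (3.1). If $M$ is its maximum there, Markov's polynomial inequality [6] gives $|q'|\le2d^2M$ on $[0,1]$. The integral is therefore at least $M/(4d^2)\ge f''(0)/(4d^2)$.

Now fix $\eta>0$. Choose a lift $\tilde V=(V,u(V))$ with $P(\tilde V)\le R(V)+\eta$. The random variables $\xi_i=\lambda_i^{-1/2}\langle V-\bar v,b_i\rangle$ are centered and orthonormal. Put
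$$t_i=\mathbb E[\xi_i\tilde V],\qquad\tilde X=\mathbb E\tilde V+\gamma\sum_iU_it_i .$$
The $\mathbb K^N$-component of $t_i$ is $\sqrt{\lambda_i}\,b_i$, so that of $\tilde X$ is $X$.

For fixed $z\in\Omega\times\mathbb R^k$, we have $t_i=\mathbb E[\xi_i(\tilde V-z)]$, and $\nabla^2P(z)$ is positive semidefinite. Bessel's inequality and (3.1) thus give
$$\frac1{4d^2}\sum_i\langle t_i,\nabla^2P(z)t_i\rangle\le\mathbb EP(\tilde V)-P(z)+\langle\nabla P(z),z-\mathbb E\tilde V\rangle. \tag{3.2}$$
On the other hand, integration by parts shows $\mathbb E[U_iF(U_i)]=\frac12\mathbb E[(1-U_i^2)F'(U_i)]$ for every polynomial $F$. Hence
$$\begin{aligned}\mathbb E\langle\nabla P(\tilde X),\tilde X-\mathbb E\tilde V\rangle&=\frac{\gamma^2}2\sum_i\mathbb E\big[(1-U_i^2)\langle t_i,\nabla^2P(\tilde X)t_i\rangle\big]\\&\le\frac1{4d^2}\sum_i\mathbb E\langle t_i,\nabla^2P(\tilde X)t_i\rangle .\end{aligned}$$
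Insert $z=\tilde X$ in (3.2) and take expectations. The Hessian terms cancel, leaving $\mathbb EP(\tilde X)\le\mathbb EP(\tilde V)$. Thus $\mathbb ER(X)\le\mathbb ER(V)+\eta$, and we let $\eta\to0$. ∎

## 4 Accuracy of the Reconstruction Map

We treat the three classes separately, beginning with the largest.

### 4.1 Lifted Case

**Lemma 4.1.** *There is an absolute constant $c_0>0$ such that, if*
$$m\le c_0\min\Big\{N,\ s\log\frac{eN}s+\frac N{\delta d^2}\Big\},$$
*then every $R\in\mathcal L_d$ fails at some $x\in\Sigma_s$.*

*Proof.* Divide all vectors by $\sqrt s$, so that the target accuracy becomes $\delta$. Let $\mathcal W$ be the set of vectors with exactly $s$ non-zero entries, each equal to $\pm s^{-1/2}$.

*Step 1: choice of the signal.* For $\omega\in\mathcal W$, let $v(\omega)$ minimize $R$ on $B(\omega,2\delta)$. Choose $x\in\mathcal W$ so that $r=R(v(x))$ is maximal. The point $v(-x)$ lies outside $B(x,2\delta)$. Hence the segment from $v(x)$ to $v(-x)$ contains a point $x'$ with $\|x'-x\|=2\delta$. Convexity gives $R(x')\le r$, so $x'$ also minimizes $R$ on $B(x,2\delta)$. For all $\omega\in\mathcal W$,
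$$R(v(\omega))\le r=R(x'),\qquad\|v(\omega)-x'\|\le3. \tag{4.1}$$
By the optimality condition, $R$ has at $x'$ a subgradient $G=a(x-x')/(2\delta)$ with $a\ge0$. It follows that $R\ge r+a\delta$ on $B(x,\delta)$. Define
$$T=\{z\in B(x',\delta/2):R(z)\le r+a\delta\}-x .$$
The elements of $T$ have norms between $3\delta/2$ and $3\delta$. By Lemma 3.3, it suffices to prove
$$w(T)\ge48\delta\sqrt m. \tag{4.2}$$

*Step 2: the case $m\le2c_0s\log(eN/s)$.* By (4.1), the set $x+T$ contains all points $x'+\frac\delta6(v(\omega)-x')$.

Take $s$ disjoint groups of $\lfloor N/s\rfloor$ coordinates, and select one signed coordinate from each group according to a code of relative distance $1/4$. By the Gilbert–Varshamov bound, this gives at least $\exp(cs\log(eN/s))$ elements of $\mathcal W$ at mutual distance at least $1/\sqrt2$. The corresponding points $v(\omega)$ have mutual distance at least $1/2$. Sudakov's minoration [16, Section 7.4] yields $w(T)\ge c\delta\sqrt{s\log(eN/s)}$. This proves (4.2) for small $c_0$.

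*Step 3: a random point in the remaining case.* We now have $m\le c_0N$ and $m\le2c_0N/(\delta d^2)$. Let $W$ be uniform on $\mathcal W$, and let $\mathcal E$ be an independent event of probability $\tau=\delta/24$. Put $V=v(W)$ on $\mathcal E$ and $V=x'$ otherwise. In the notation of Lemma 3.4, (4.1) gives
$$\mathbb ER(V)\le r,\qquad\|\bar v-x'\|\le\delta/8,\qquad\sum_i\lambda_i\le9\tau .$$
The vector $W'=\tau^{-1/2}1_{\mathcal E}W$ is centered and satisfies $\mathbb E\langle W',b\rangle^2\le1/N$ for all unit vectors $b$. Moreover, $\langle W,v(W)\rangle\ge1/2$. By the Cauchy–Schwarz inequality,
$$\frac{\sqrt\tau}2\le\mathbb E\langle W',V-\bar v\rangle=\sum_i\mathbb E\big[\langle W',b_i\rangle\langle V-\bar v,b_i\rangle\big]\le\frac1{\sqrt N}\sum_i\sqrt{\lambda_i}. \tag{4.3}$$

Set $\gamma=272\,\delta\sqrt{m/(\tau N)}$. For small $c_0$, the two bounds on $m$ ensure that
$$\gamma\le\frac1{2d},\qquad\gamma\Big(\sum_i\lambda_i\Big)^{1/2}\le\frac\delta8 .$$
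The point $X$ of Lemma 3.4 therefore lies in $B(x',\delta/4)$ and satisfies $\mathbb ER(X)\le r$.

The random variable $R(X)-r-\langle G,X-x'\rangle$ is non-negative, with mean at most $a\delta/8$. Hence it is at most $a\delta/2$ on an event $\mathcal F$ of probability at least $3/4$. This includes the case $a=0$. On $\mathcal F$ we have $R(X)\le r+a\delta$, and thus $X-x\in T$.

*Step 4: the width.* We couple $X$ to the Gaussian vector $g$ by setting $g_i=\langle g,b_i\rangle$ and $U_i=2\Phi(g_i)-1$, where $\Phi$ is the standard normal distribution function. Then $\mathbb E[g_iU_i]=\pi^{-1/2}$. Consider
$$Z=\langle g,X-x\rangle=\langle g,\bar v-x\rangle+\gamma\sum_i\sqrt{\lambda_i}\,g_iU_i .$$
By (4.3), $\mathbb EZ\ge68\delta\sqrt m$. The standard deviation of $Z$ is at most $\|\bar v-x\|+\gamma(\sum_i\lambda_i)^{1/2}\le3\delta$. Consequently,
$$w(T)\ge\mathbb E[Z1_{\mathcal F}]\ge\tfrac34\mathbb EZ-3\delta\ge48\delta\sqrt m,$$
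which is (4.2). ∎

*Remark 4.2.* The same bound holds for the penalized problem $\min_z\lambda R(z)+\|Az-Ax\|^2$, simultaneously for all $\lambda>0$, because the point $x+h$ in Lemma 3.3 fits the data exactly. Also, Steps 1, 3 and 4 do not use sparsity. They apply to any finitely supported distribution on the unit sphere that is invariant under $W\mapsto-W$ and has covariance at most $N^{-1}$ times the identity.

We turn to upper bounds. Consider separable regularizers $R(x)=\sum_jf(x_j)$, where for some $L\ge1$ and $\mu>0$
$$f(0)=0,\qquad f(z)\ge\frac1L\min\Big\{\frac{|z|^2}\mu,|z|\Big\},\qquad f(z)-f(z')\le L|z-z'|\ \text{ if }|z|\le1. \tag{4.4}$$

**Lemma 4.3.** *Assume (4.4). There is $C_L$, depending only on $L$, with the following property. Let $A$ be a restricted isometry of order $C_Ls$, let $x\in\Sigma_s$, and let $\|Ax-y\|\le\varepsilon$. Then every $\hat x$ with $\|A\hat x-y\|\le\varepsilon$ and $R(\hat x)\le R(x)$ satisfies*
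$$\|\hat x-x\|\le16\varepsilon+C_L\mu\sqrt s\,\|A\|^2 .$$

*Proof.* Let $h=\hat x-x$, and let $S$ be the support of $x$. Then
$$\frac1LH_\mu(h_{S^c})\le\sum_{j\notin S}f(\hat x_j)\le\sum_{j\in S}\big(f(x_j)-f(\hat x_j)\big)\le L\sqrt s\|h\|.$$
Hence $H_\mu(h)\le(1+L^2)\sqrt s\|h\|$. Since $\|Ah\|\le2\varepsilon$, Lemma 2.2 gives the claim. ∎

**Lemma 4.4.** *The classes $\mathcal S_d$ and $\mathcal L_d$ contain separable regularizers that satisfy (4.4) with an absolute constant $L$, and with $\mu\le6/d$ and $\mu\le36/d^2$, respectively. Both are convex and coercive on $\mathbb K^N$.*

*Proof.* Let $n$ be the largest odd integer not exceeding $d/2$, so that $n\ge d/6$. The Chebyshev polynomial $T_n$ can be written as $T_n(t)=t\,\Gamma(t^2)$ with $\deg\Gamma=(n-1)/2$. From
$$|\Gamma(\sin^2\theta)|=\Big|\frac{\sin n\theta}{\sin\theta}\Big|,\qquad|\Gamma(-\sinh^2\theta)|=\frac{\sinh n\theta}{\sinh\theta},$$
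we obtain
$$\Gamma(u)^2\ge\frac{4n^2}{\pi^2}\quad(u\le n^{-2}),\qquad\Gamma(u)^2\le\min\Big\{n^2,\frac1u\Big\}\quad(0<u\le1).$$
Define $\psi$ and $\chi$ by
$$\psi''(t)=\frac{\Gamma(t^2)^2}n,\qquad\chi''(t)=\frac{\Gamma(t/2)^4}{n^2},$$
with vanishing values and first derivatives at $0$. Both are convex on $\mathbb R$ and have degree $2n\le d$, and $\psi$ is even. Integrating the bounds on $\Gamma$ gives, for all real $t$,
$$\begin{aligned}\psi(t)&\ge\tfrac15\min\{nt^2,|t|\},&\qquad\psi'(1)&\le2,\\ \chi(t)&\ge\tfrac1{14}\min\{n^2t^2,|t|\},&\chi'(2)&\le4 .\end{aligned} \tag{4.5}$$
Thus $\psi$ satisfies (4.4) with $\mu=1/n$.

For the lifted class, put
$$\zeta(t)=\min_{u\in\mathbb R}\ \chi(u+t/2)+\chi(u-t/2).$$
This function is convex and even, with $\zeta(0)=0$. One of the two arguments has modulus at least $|t|/2$, so
$$\zeta(t)\ge\tfrac1{56}\min\{n^2t^2,|t|\}. \tag{4.6}$$
Its slopes on $[-1,1]$ are bounded in modulus by $\zeta(2)\le\chi(2)\le8$. Thus $\zeta$ satisfies (4.4) with $\mu=1/n^2$.

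For $\mathbb K=\mathbb C$, we use $\psi(\Re z)+\psi(\Im z)$ and $\zeta(\Re z)+\zeta(\Im z)$. ∎

Combining these lemmas yields the first main result.

**Theorem 4.5.** *For all $1\le s\le N$, $d\ge2$ and $0<\delta\le1/20$,*
$$m_\delta(\mathcal L_d)\asymp\min\Big\{N,\ s\log\frac{eN}s+\frac N{\delta d^2}\Big\}.$$

*Proof.* The lower bound follows from Lemma 4.1, since $e^{-m}<1/2$.

For the upper bound, suppose that $C(s\log(eN/s)+N/(\delta d^2))\le m\le N$. Take $\varepsilon=0$ and the lifted regularizer of Lemma 4.4. By coercivity, it has minimizers on $\{z\in\mathbb K^N:Az=Ax\}$. On the event in (G), Lemma 4.3 places all of them in $B(x,\delta\sqrt s)$. This ball lies in $\Omega$, so they are exactly the elements of $\Xi_R(A,Ax,0)$. If no such $m$ exists, we use $m_\delta\le N$. ∎

*Remark 4.6.* The function $\zeta$ is a smooth version of the splitting $t=t^+-t^-$ used in [5], with the sign constraints absorbed into $\chi$. The splitting moves the corner of $|t|$ to an endpoint of the relevant interval. A polynomial of degree $d$ resolves the scale $d^{-2}$ at an endpoint, but only $d^{-1}$ in the interior.

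### 4.2 Symmetric Case

The signal class and the Gaussian distribution are both symmetric, so symmetric regularizers are the natural candidates. Nevertheless, they lose a factor of $d$, up to a logarithm when $s$ is small. The proof of the following lemma is given in Appendix A.

**Lemma 4.7.** *Let $D=d\,(1+s^{-1}\log d)$. If $m\le c\min\{N,N/(\delta D)\}$, then every $p\in\mathcal S_d$ fails at some $x\in\Sigma_s$.*

**Theorem 4.8.** *For all $d\ge2$, $0<\delta\le1/20$ and $\log d\le s\le N$,*
$$m_\delta(\mathcal S_d)\asymp\min\Big\{N,\ s\log\frac{eN}s+\frac N{\delta d}\Big\}.$$
*For $s<\log d$, the upper bound remains valid, and the lower bound holds with $D$ in place of $d$.*

*Proof.* The lower bound follows from Lemmas 4.1 and 4.7, since $D\le2d$ when $s\ge\log d$. The upper bound is proved as in Theorem 4.5, using the symmetric regularizer of Lemma 4.4. ∎

### 4.3 General Case

Is the gap between Theorems 4.5 and 4.8 caused by the absence of auxiliary variables alone? It is not. A polynomial without symmetry can reserve some directions of the signal space, chosen almost orthogonal to $\Sigma_s$, and use them as auxiliary variables.

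**Theorem 4.9.** *For each $0<\delta\le1/20$ there is $C_\delta$ such that, for all $1\le s\le N$ and $d\ge2$,*
$$c\Big(s\log\frac{eN}s+\frac N{d^2}\Big)\le m_\delta(\mathcal P_d)\le C_\delta\Big(s\log\frac{eN}s+\frac N{d^2}\Big).$$

*Proof.* The lower bound follows from Theorem 4.5, because $s\log(eN/s)\le N$.

*Step 1: the reserved directions.* Choose an integer $\ell=\ell(\delta)\ge2$ so that
$$\varepsilon:=9\sqrt{s/\log\ell}\le\delta\sqrt s/34 .$$
If $N<\ell$, the bound $m_\delta\le N$ suffices. Otherwise, partition the coordinates into blocks $J$ with $\ell\le|J|\le2\ell$. Let $\theta_J$ be the unit vector supported on $J$ whose entries are proportional to $1,2^{-1/2},\dots,|J|^{-1/2}$. Let $\Pi$ be the orthogonal projection onto the $\mathbb K$-span of these vectors, and write $z^\circ=z-\Pi z$.

If $x\in\Sigma_s$ has $k$ non-zero entries in $J$, then $|\theta_J^*x|\le2\sqrt{k/\log\ell}$. With $a=\sqrt{2\ell}$, we therefore have
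$$\|\Pi x\|\le2\varepsilon/9,\qquad\|x^\circ\|_\infty\le a .$$
Moreover, $x^\circ$ vanishes on every block that does not meet the support of $x$.

*Step 2: the polynomial.* For real $z$ and a parameter $t>0$, define
$$P_J(z,u)=\sum_{j\in J}\Big[\chi\Big(u+\frac{z_j}{2a}\Big)+\chi\Big(u-\frac{z_j}{2a}\Big)\Big],\qquad R_J(z)=\min_uP_J(z,u),$$
$$p(z)=\sum_JP_J\big(z^\circ,\ t\langle\theta_J,z\rangle\big).$$
In the complex case, $p$ and $R_J$ are applied to the real and imaginary parts and the values are added. The polynomial $p$ is convex and coercive, and has degree at most $d$. Put $R=\sum_JR_J$. Then $p(z)\ge R(z^\circ)$, and equality can be achieved by changing only $\Pi z$.

Let $\mu=1/n^2\le36/d^2$. We have $R_J(0)=0$, and (4.6) gives $R_J(z)\ge c_\ell H_\mu(z_J)$, where constants indexed by $\ell$ depend only on $\ell$. Taking $u=1$ shows that $R_J(z)\le64\ell$ whenever $\|z\|_\infty\le2a$. In particular, $R(x^\circ)\le64N$ for $x\in\Sigma_s$. Since $R_J$ is convex and non-negative, the same bound controls its subgradients, so that
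$$R_J(z)-R_J(z')\le C_\ell\|z_J-z_J'\|\qquad\text{if }\|z\|_\infty\le a. \tag{4.7}$$

By convexity, $P_J(z,u)\ge2\chi(u)$. In view of (4.5), we can fix $t$ so large that
$$p(z)\le64N\quad\Longrightarrow\quad\|\Pi z\|+\|A\Pi z\|\le\varepsilon/9 \tag{4.8}$$
for every $A$ satisfying the norm bound in (G). This choice does not depend on $A$ or $x$.

*Step 3: recovery.* Fix $x\in\Sigma_s$, and let $C_\delta(s\log(eN/s)+N/d^2)\le m\le N$. Since $\mathbb E\|A\Pi x\|^2=\|\Pi x\|^2$, we have $\|A\Pi x\|\le8\varepsilon/9$ with probability at least $15/16$. We work on the intersection of this event with the event in (G), for a sufficiently large $K=K(\ell)$. Its probability exceeds $1/2$.

Choose $\tilde x$ with $\tilde x^\circ=x^\circ$ and $p(\tilde x)=R(x^\circ)$. By (4.8), $\|A\tilde x-Ax\|\le\varepsilon$. Minimizers $\hat x$ of $p$ on $\{z\in\mathbb K^N:\|Az-Ax\|\le\varepsilon\}$ exist by coercivity, and each satisfies
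$$R(\hat x^\circ)\le p(\hat x)\le R(x^\circ).$$
Hence (4.8) applies to $\hat x$, and $h=\hat x^\circ-x^\circ$ satisfies $\|Ah\|\le2\varepsilon$.

At most $s$ blocks meet the support of $x$. By (4.7), the sum of $R_J(h)$ over all other blocks is at most $C_\ell\sqrt s\|h\|$. The blocks meeting the support contribute at most $\sqrt{2\ell s}\,\|h\|$ to $H_\mu(h)$. Thus $H_\mu(h)\le C_\ell\sqrt s\|h\|$, and Lemma 2.2 gives
$$\|\hat x-x\|\le\|h\|+\varepsilon\le17\varepsilon+C_\ell\sqrt s\,\frac N{md^2}\le\delta\sqrt s$$
for sufficiently large $C_\delta$. As in Theorem 4.5, restricting to $\Omega$ does not change the minimizers, and we use $m_\delta\le N$ if no admissible $m$ exists. ∎

*Remark 4.10.* Convexity cannot be dropped from the lower bounds. For $2s\le N$, the $(s+1)$-st elementary symmetric polynomial in $|x_1|^2,\dots,|x_N|^2$ has degree $2s+2$. It is non-negative and vanishes exactly on the $s$-sparse vectors. It therefore recovers them exactly from $2s$ Gaussian measurements.

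Finally, we return to the polynomial of [5]. It can be written as $p_k(x)=\sum_j\phi(|x_j|)$, where
$$\phi(t)=N\beta\sum_{i=0}^k\sqrt{\frac ik}\binom ki\Big(\frac{t^2}{N^2\beta^2}\Big)^i\Big(1-\frac{t^2}{N^2\beta^2}\Big)^{k-i}.$$
Its degree is at most $2k$. The next statement is proved in Appendix B.

**Theorem 4.11.** *Let $\Omega=I_\beta$ with $\beta\ge4$, and suppose that $\mu=N\beta/\sqrt k\le1$.*

1. *Let $A$ be a restricted isometry of order $Cs$, let $x\in\Sigma_s$, and let $\|Ax-y\|\le\varepsilon$. Then every $\hat x\in\Xi_{p_k}(A,y,\varepsilon)$ lies within $32\varepsilon+C\mu\sqrt s\|A\|^2$ of $x$ and of every minimizer of basis pursuit for $(A,y,\varepsilon)$.*
2. *If $s\le N/2$ and $m\le c\min\{N,\mu N/\delta\}$, then $p_k$ fails at some $x\in\Sigma_s$.*

*Remark 4.12.* In this setting, and for $Cs\log(eN/s)\le m\le cN$, recovery with $p_k$ requires $k\ge c\,(\beta N^2/(\delta m))^2$. The regularizers of Lemma 4.4 achieve the same accuracy with degrees of order $N/(\delta m)$ and $\sqrt{N/(\delta m)}$.

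## 5 Discussion

Our lower bounds concern exact minimizers and noiseless data. They therefore apply to every solver, including an idealized real number machine. Once the $\ell_1$ norm has been replaced by a convex polynomial of low degree that is independent of the Gaussian matrix, more precise hardware cannot restore the measurement rate of basis pursuit.

The bounds do not cover polynomials adapted to the sampling operator, or constraints on the auxiliary variables. The latter exclusion is necessary, since with sign constraints the real $\ell_1$ norm has a lifted description of degree one.

Three questions remain open. For $s<\log d$, the bounds for symmetric polynomials differ by a factor of at most $C(1+s^{-1}\log d)$. Our construction in Theorem 4.9 gives a constant exponential in $\delta^{-2}$, and we have not determined the optimal dependence on $\delta$. Lastly, the upper bound of Lemma 4.3 applies to any restricted isometry, whereas our lower bounds use Gaussian matrices. In view of magnetic resonance imaging, it would be useful to extend them to random Fourier measurements.

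## Appendix A Proof of Lemma 4.7

We switch on the coordinates outside the support one at a time. Each step is compensated by slightly shrinking the signal on its support.

We use Chebyshev's growth bound [6]: if a polynomial of degree at most $d$ is bounded in modulus by $1$ on $[-1,1]$, then it is bounded by $(2|t|)^d$ for real $|t|\ge1$. Recall that $D=d(1+s^{-1}\log d)$. The cost of one step is controlled by a weighted inequality of Bernstein type.

**Lemma A.1.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $M'\ge0$ and $1\le\kappa\le25d$. Let $q$ be an even polynomial of degree at most $d$ such that*
$$q(0)\le q(t)\le M'e^{\alpha(t)}\quad\text{for }|t|\le\tfrac18,\qquad\alpha(t)=\frac{\kappa|t|}s+\frac{40dt^2}{s^2}.$$
*Then $q(\sigma)\le M'(1+C_1\kappa D\sigma^2/s)$ for $0\le\sigma\le c_1/D$.*

*Proof.* Put $Q=q-q(0)$ and $\Delta=M'-q(0)\ge0$. We may assume $Q\ne0$. For $|t|\le1/8$,
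$$\alpha(t)\le\frac{30d|t|}s\qquad\text{and}\qquad\alpha(t)\le\frac{40\kappa}{sD}(1+D|t|)^2 .$$
With $E=\Delta+40M'\kappa/(sD)$, it follows on this interval that
$$0\le Q(t)\le\Delta+M'\alpha(t)e^{\alpha(t)}\le E(1+D|t|)^2e^{30d|t|/s}.$$
By the growth bound, $|Q(t)|\le Ee^{\Psi(|t|)}$ for all real $t$, where $\Psi$ is the increasing function
$$\Psi(t)=2\log(1+Dt)+\frac{30d}s\min\{t,1\}+d\log_+(16t).$$

Let $Y$ be a standard Cauchy variable and $Z=1+|Y|$. The Poisson inequality for a half-plane gives, for complex $|z|\le1/D$,
$$\log|Q(z)|\le\mathbb E\log|Q(\Re z+Y\Im z)|\le\log E+\mathbb E\Psi(Z/D).$$
Since $\mathbb P(Z>u)\le2/u$, we have
$$\mathbb E\log(1+Z)\le C,\qquad\mathbb E\min\Big\{\frac ZD,1\Big\}\le\frac{1+2\log D}D,\qquad\mathbb E\log_+\frac{16Z}D\le\frac{32}D .$$
As $d\le D\le d^2$ and $sD\ge d\log d$, this shows $\mathbb E\Psi(Z/D)\le C$. Thus $|Q|\le C_2E$ on the disc $|z|\le1/D$, with an absolute constant $C_2\ge1$.

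The polynomial $Q$ vanishes to second order at the origin. The maximum principle therefore gives $Q(\sigma)\le C_2ED^2\sigma^2$ for $0\le\sigma\le1/D$. If $C_2D^2\sigma^2\le1$, we conclude that
$$q(\sigma)\le q(0)+\Delta+40C_2M'\kappa D\sigma^2/s,$$
as required. ∎

*Proof of Lemma 4.7.* If $m\le c_0s$, then Lemma 4.1 applies. We may therefore assume $s\le m/c_0$. Put
$$\sigma=\frac{128\,\delta\sqrt{ms}}N,\qquad\eta=\frac{C_1D\sigma^2}s .$$
For sufficiently small $c$, the hypothesis on $m$ implies
$$s\le N/2,\qquad\sigma\sqrt N\le\delta\sqrt s,\qquad\sigma\le c_1/D,\qquad N\eta\le\delta .$$

Normalize $p(0)=0$. By symmetry and convexity, $p\ge0$ on $B(0,3\sqrt s)$. All uses of convexity below take place in this ball. Let $\mathbf 1=e_1+\dots+e_s$, and define
$$F_j(\rho)=p\big(\rho\mathbf 1+\sigma(e_{s+1}+\dots+e_{s+j})\big),\qquad0\le j\le N-s .$$

*Step 1: a majorant.* Set
$$\Lambda(\rho)=\rho+40d\,(\rho-\tfrac12)_+^2,\qquad M=\max_{1/8\le\rho\le3/4}F_0(\rho)e^{-\Lambda(\rho)}.$$
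Both $F_0(\rho)/\rho$ and $\rho e^{-\rho}$ are non-negative and non-decreasing on $(0,1/2]$. Hence the maximum is attained at some $\rho_*\in[1/2,3/4]$. We claim that, for $0\le j\le N-s$,
$$F_j(\rho)\le Me^{\Lambda(\rho+j\eta)}\qquad\text{for all }\rho\ge1/8. \tag{A.1}$$

For each $j$, it suffices to verify this on $[1/8,3/4]$. Indeed, we then have $0\le F_j\le Me^{3/8+j\eta}$ on $[1/8,3/8]$. For $\rho\ge3/4$, the growth bound gives
$$F_j(\rho)\le Me^{3/8+j\eta}(16\rho-4)^d\le Me^{\Lambda(\rho+j\eta)},$$
because $\log(16\rho-4)\le40(\rho-\frac12)^2$ in this range. In particular, (A.1) holds for $j=0$.

*Step 2: the induction.* Assume (A.1) for some $j<N-s$. Fix $\rho\in[1/8,3/4]$ and consider the even polynomial
$$q(t)=p\big(\rho\mathbf 1+\sigma(e_{s+1}+\dots+e_{s+j})+te_{s+j+1}\big).$$
Let $0\le t\le1/8$ and $\rho'=\rho+t/s$. The vector $(\rho,\dots,\rho,t)\in\mathbb R^{s+1}$ is a convex combination of the permutations of $(\rho',\dots,\rho',0)$. The weight is $t/(s\rho')$ for a zero in each of the first $s$ positions, and $1-t/\rho'$ for a zero in the last. Symmetry and convexity therefore imply
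$$q(0)\le q(t)\le F_j(\rho+|t|/s)\qquad\text{for }|t|\le1/8 .$$
By (A.1), Lemma A.1 applies with $M'=Me^{\Lambda(\rho+j\eta)}$ and $\kappa=\Lambda'(\rho+j\eta)\in[1,25d]$. Since $\Lambda$ is convex,
$$F_{j+1}(\rho)=q(\sigma)\le M'e^{\kappa\eta}\le Me^{\Lambda(\rho+(j+1)\eta)}.$$
This proves (A.1). As $(N-s)\eta\le\delta$, we obtain
$$F_{N-s}(\rho_*-\delta)\le Me^{\Lambda(\rho_*)}=F_0(\rho_*). \tag{A.2}$$

*Step 3: failure.* Let $x=(\rho_*+\delta)\mathbf 1\in\Sigma_s$ and
$$T=\Big\{-2\delta\mathbf 1+\sum_{j>s}t_je_j:\ t_j\in[-\sigma,\sigma]\Big\}.$$
By sign symmetry and (A.2), $p\le F_0(\rho_*)$ at all vertices of the box $x+T$, and hence on the whole box.

Next, let $z\in B(x,\delta\sqrt s)$. Average $z$ over conjugation, permutations of the first $s$ coordinates, and sign changes of the remaining ones. The result is $\rho\mathbf 1$ with $\rho_*\le\rho\le\rho_*+2\delta$. Thus $p(z)\ge F_0(\rho)\ge F_0(\rho_*)$.

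The elements of $T$ have norms between $2\delta\sqrt s$ and $3\delta\sqrt s$, and
$$w(T)\ge\sqrt{2/\pi}\,\sigma(N-s)\ge48\delta\sqrt{ms}.$$
Lemma 3.3 shows that $p$ fails at $x$. ∎

## Appendix B Proof of Theorem 4.11

For $0<t\le N\beta$, let $S$ and $S'$ be binomial variables with success probability $t^2/(N\beta)^2$, and with $k$ and $k-1$ trials, respectively. Then $\mathbb ES=t^2/\mu^2$ and
$$\phi(t)=\mu\,\mathbb E\sqrt S,\qquad\phi'(t)=\frac{2t}\mu\,\mathbb E\big[\sqrt{S'+1}-\sqrt{S'}\big].$$
The difference of square roots lies between $\frac12(S'+1)^{-1/2}$ and $(S'+1)^{-1/2}$. Furthermore, $\mathbb E(S'+1)^{-1}\le\mu^2/t^2$ and $\sqrt S\le S$. Jensen's inequality now yields
$$\frac t{\sqrt{\mu^2+t^2}}\le\phi'(t)\le2,\qquad\phi(t)\le\frac{t^2}\mu. \tag{B.1}$$

*Part 1.* Integrating (B.1) gives
$$\phi(t)\ge\sqrt{\mu^2+t^2}-\mu\ge\tfrac13\min\{t^2/\mu,t\}.$$
Thus $\phi(|\cdot|)$ satisfies (4.4) with $L=3$ for all coordinate values occurring in $I_\beta$. The proof of Lemma 4.3 uses only these values and does not use convexity. Hence
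$$\|\hat x-x\|\le16\varepsilon+C\mu\sqrt s\|A\|^2 .$$
The modulus satisfies (4.4) with $L=1$ for every positive value of the parameter $\mu$. Letting this parameter tend to zero shows that every minimizer of basis pursuit lies within $16\varepsilon$ of $x$. The triangle inequality completes the first part.

*Part 2.* Let $x=e_1+\dots+e_s$ and $\sigma=400\,\delta\sqrt{ms}/N$, and put
$$T=\Big\{-8\delta x+\sum_{j>s}t_je_j:\ t_j\in[-\sigma,\sigma]\Big\}.$$
For small $c$, we have $\sigma\sqrt N\le\delta\sqrt s$ and $N\sigma^2/\mu\le2\delta s$.

By (B.1), $p_k\ge s\phi(1)-2\delta s$ on $B(x,\delta\sqrt s)$. Since $\mu\le1$ and $1-8\delta\ge3/5$, we also have $\phi'\ge1/2$ on $[1-8\delta,1]$. On $x+T$ it follows that
$$p_k\le s\phi(1)-4\delta s+N\sigma^2/\mu\le s\phi(1)-2\delta s .$$
The elements of $T$ have norms between $8\delta\sqrt s$ and $9\delta\sqrt s$, and
$$w(T)\ge\sqrt{2/\pi}\,\sigma N/2\ge144\delta\sqrt{ms}.$$
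By Lemma 3.3, $p_k$ fails at $x$. ∎
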